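# Near-Optimal Node Ordering for Sequential Tree-Reweighted Message Passing on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential tree-reweighted message passing (TRW-S) sweeps back and forth through the nodes of a graph in an order chosen by the user. On images the usual choice is row-major order, because it allows long monotonic chains. We ask how fast the best ordering of the $n\times n$ grid is. We answer this, up to a logarithmic factor, for strongly coupled energies, on which the speed of TRW-S depends on the ordering through a single relaxation time. Every ordering that maximizes the average chain length, including row-major order, has relaxation time $\Theta(n)$. Reversing the scan inside one diagonal band of width $\sqrt n$ roughly halves the chains, yet reduces the relaxation time to $O(\sqrt n)$ at no extra cost per pass. Finally, we prove that each of the $(n^2)!$ orderings has relaxation time $\Omega(\sqrt n/\log n)$.

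**Index Terms**—Energy minimization, message passing, node ordering, monotonic chains, spectral gap, planar graphs.

## 1 INTRODUCTION

Labeling problems in vision are commonly solved by minimizing an energy

$$E(\mathbf x)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t),$$

where $(\mathcal V,\mathcal E)$ is a grid of pixels and the labels $x_s$ come from a finite set. A standard method is Kolmogorov's TRW-S [4], a sequential version of the tree-reweighted algorithm of Wainwright et al. [12]. It maintains a lower bound on $E$ and improves it by passes through the nodes, alternately in a given order and in the reverse order.

### 1.1 Node Orderings and Monotonic Chains

An ordering splits the edges into *monotonic chains*, along which information can travel within one pass. Kolmogorov [4, Section 4.1] leaves the choice of ordering open, suggests that long chains are desirable, and uses row-major order on grids. How much can an ordering gain over this choice, and are the longest chains in fact the best?

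We study these questions for *strongly coupled* energies, such as Potts energies with weak data terms. They model a textureless region, where evidence from all pixels must be pooled. Their minimizers are simple, so they isolate what the ordering is meant to control, namely the transport of information. On these energies TRW-S needs $\Theta(\tau\log(1/\epsilon))$ passes in the worst case to reach a small relative error $\epsilon$. The *relaxation time* $\tau$ depends only on the ordering. For the four-connected $n\times n$ grid we prove the following.

| Ordering | Number of chains | Relaxation time |
|---|---|---|
| checkerboard | $2n(n-1)$ | $\Theta(n^2)$ |
| any with fewest chains, e.g., row-major | $2n-2$ | $\Theta(n)$ |
| band ordering (new) | about $4n$ | $O(\sqrt n)$ |
| arbitrary | $N\ge 2n-2$ | $\Omega(\sqrt N/\log n)$ |

Thus, the optimal exponent is $1/2$, and no ordering that maximizes the average chain length attains it.

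### 1.2 Other Related Work

TRW-S was generalized in [5], [7]. Tourani et al. [9] compare related methods experimentally and note that the order of updates may be crucial. The closest rate result is due to Voráček and Werner [11], who show that max-sum diffusion and a form of max-marginal averaging reach an $\epsilon$-fixed point in $O(1/\epsilon)$ iterations. Their bound does not distinguish between orderings. We know of no earlier result that determines the rate of TRW-S for a particular ordering of the grid, or bounds it from below for all orderings. For comparison, Young's theory [13] gives row-major and checkerboard order the same asymptotic rate in successive overrelaxation.

We borrow several ideas: the forward-backward martingale decomposition of Lyons and Zheng [6], the circle packing argument of Spielman and Teng [8], and the height function of the six-vertex model [10]. Part 2 of our Lemma 3.6 is a variant, with an added drift term, of Gao's inequality for products of projections [3]. The band resembles the boundary layers of convection-enhanced diffusion [2]. The problem solved in Appendix B is akin to bounding the complexity of a level in an arrangement [1].

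### 1.3 Outline

Section 2 reviews TRW-S and a fact about planar graphs. Section 3 defines the band ordering, states the main theorems, and proves them, with two arguments deferred to the appendices. Section 4 lists what is needed for an implementation. Section 5 discusses limitations.

## 2 NOTATION AND BACKGROUND

All graphs are connected and have at least one edge. The *grid* has nodes $s=(s_1,s_2)\in\{1,\dots,n\}^2$, where $n\ge5$, $s_1$ is the column, and $s_2$ is the row, counted from the top. Nodes of degree four are *interior*, and the unit squares are *faces*. Letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Sequential Tree-Reweighted Message Passing

An ordering directs each edge from its earlier to its later endpoint. Let $d_s^-$ and $d_s^+$ be the in-degree and out-degree of $s$, and put

$$n_s=\max\{d_s^-,d_s^+\},\qquad a_s=n_s-d_s^-,\qquad b_s=n_s-d_s^+.$$

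We use the chains and weights of [4, Section 4.1]. There, $n_s$ chains contain $s$, of which $a_s$ start and $b_s$ end at $s$. The number of chains is

$$N=\sum_s a_s=\sum_s b_s=\tfrac12\sum_s|d_s^+-d_s^-|.$$

Each edge lies on one chain, so fewer chains means longer chains on average.

Messages $M_{st}$ are initially zero. A *pass* visits the nodes in order. At node $s$ it computes the vector $u_s$ and updates the message to each later neighbor $t$:

$$u_s=\frac1{n_s}\Big(\theta_s+\sum_r M_{rs}\Big),\qquad M_{st}(k):=\min_j\{u_s(j)-M_{ts}(j)+\theta_{st}(j,k)\}.\tag{1}$$

The ordering is reversed after each pass. At the end of a forward pass,

$$E(\mathbf x)=\sum_s b_su_s(x_s)+\sum_{s\to t}\big[u_s(x_s)-M_{ts}(x_s)+\theta_{st}(x_s,x_t)-M_{st}(x_t)\big].$$

Each bracket has minimum zero. This gives the TRW-S lower bound $\Phi=\sum_s b_s\min_j u_s(j)$. After a backward pass, $a_s$ replaces $b_s$. We have omitted the normalization steps of [4], which only move additive constants.

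### 2.2 Test Functions on Planar Graphs

For a vector $f$, let $S(f)=\min_{m\in\mathbb R}\sum_\alpha(f(\alpha)-m)^2$. We need the argument of [8] in the following form.

**Lemma 2.1.** *Consider a planar multigraph with edge weights $w_{ab}\ge0$, weighted degrees at most $\Delta$, and $N\ge5$ marked vertices. There is a function $g$ on the vertices, whose restriction $f$ to the marked vertices is nonconstant, such that*

$$\sum_{\text{edges }ab}w_{ab}(g(a)-g(b))^2\le\frac{8\Delta}{N}S(f).$$

**Proof.** Delete loops and merge parallel edges. By Koebe's theorem, the vertices can be represented by caps on the unit sphere with disjoint interiors, so that adjacent caps touch. Spielman and Teng [8] show that, if no point lies in at least half of a family of caps, then some Möbius transformation places the centroid of their centers at the origin. Apply this to the marked caps.

Let $z_a$ and $r_a$ be the resulting centers and chordal radii. A cap has area $\pi r_a^2$, so $\sum r_a^2\le4$. Hence,

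$$\sum w_{ab}\|z_a-z_b\|^2\le2\sum w_{ab}(r_a^2+r_b^2)\le8\Delta.$$

The values of $S$ for the three coordinates of $z$ add up to $N$. One of these coordinates is therefore a suitable $g$. $\square$

## 3 NEW NODE ORDERING

Let $z(s)=s_1+s_2-n-1$ and $d=\lceil\sqrt n\,\rceil$. The *band ordering* is obtained from row-major order by reversing, within each row, the order of the nodes with $0\le z(s)\le d$ (Fig. 1).

```
  1   2   3   4   5   6  [7]
  8   9  10  11  12 [14  13]
 15  16  17  18 [21  20  19]
 22  23  24 [28  27  26  25]
 29  30 [34  33  32  31] 35
 36 [40  39  38  37] 41  42
[46  45  44  43] 47  48  49
```

Fig. 1. The band ordering for $n=7$. Reversed parts are in brackets.

Informally, a row-major pass carries information parallel to the main diagonal, and the next pass carries it back. The net effect is a sideways spread of about $\sqrt n$ pixels, so crossing the grid takes about $n$ passes. The band runs in this slow direction. In each pass, it carries a fraction of order $1/\sqrt n$ of the information over a distance of order $n$.

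### 3.1 Relaxation Time of an Ordering

Consider any graph with an ordering. Attach to each node $s$ a set of $a_s$ incoming *start arcs* and $b_s$ outgoing *end arcs*. An *arc* is one of these or a directed edge. Node $s$ now has $n_s$ incoming and $n_s$ outgoing arcs.

Given $f\in\mathbb R^N$, put $u(\alpha)=f(\alpha)$ on the start arcs. Go through the nodes in order, let $u_s$ be the mean of $u$ over the arcs entering $s$, and assign this value to the arcs leaving $s$. The values on the end arcs form a vector $Pf$.

A *trajectory* $\gamma$ is a directed path from a start arc to an end arc. Give it mass $\mu(\gamma)=\prod_{s\in\gamma}1/n_s$. Each entry of $P$ is the mass of the trajectories with given first and last arcs. Thus, the reversed ordering has matrix $P^\top$, and $P$ is doubly stochastic.

Replacing numbers by their mean reduces their sum of squares by the sum of squared deviations. Summing over nodes, we get

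$$D(f):=\|f\|^2-\|Pf\|^2=\sum_{(s,t)\in\mathcal E}(u_s-u_t)^2+\sum_{\text{start arcs }\alpha}(f(\alpha)-u_{s(\alpha)})^2,\tag{2}$$

where $s(\alpha)$ is the node of $\alpha$. This vanishes only for constant $f$. Let $\sigma<1$ be the Euclidean norm of $P$ on vectors with zero sum. The *relaxation time* is

$$\tau=\frac1{1-\sigma^2}=\max_{f\text{ nonconstant}}\frac{S(f)}{D(f)}.\tag{3}$$

### 3.2 Analysis of Orderings: Main Theorems

First, we show that $\tau$ governs TRW-S. Let $U=\sum_{s,j}|\theta_s(j)|$. We call an energy *strongly coupled* if all nodes have the same label set and, on every edge, $\theta_{st}(j,j)=0$ and $\theta_{st}(j,k)\ge5\tau U$ for $j\ne k$. Potts and truncated linear terms with positive weights satisfy this for all orderings once the data terms are weak enough.

**Theorem 3.1.** *Fix a graph and an ordering, and let $\Phi^{(m)}$ be the bound after $m$ passes.*

1. *Every strongly coupled energy satisfies $\min E-\Phi^{(m)}\le\sqrt N\,U\sigma^{m-1}$.*
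2. *Some strongly coupled binary Potts energy with $U>0$ satisfies $\min E-\Phi^{(m)}\ge U\sigma^m/(2\sqrt N)$ for all $m\ge1$.*

**Proof.** See Appendix A. $\square$

We now turn to the grid. Call an ordering *balanced* if $d_s^-=d_s^+$ at all interior nodes. Examples are row-major order and the snake order, which alternates the direction of the rows.

Each of the $4(n-2)$ nodes of degree three contributes at least one to $2N=\sum_s|d_s^+-d_s^-|$. The first and last nodes each contribute a further two, or four if they are interior. Hence, $N\ge2n-2$, and equality forces the ordering to be balanced. Row-major order attains equality.

**Theorem 3.2.** *1) Every ordering of the grid has $\tau=O(n^2)$. The checkerboard ordering, in which nodes with even $s_1+s_2$ come first, has $\tau=\Theta(n^2)$. 2) Every balanced ordering has $\tau=\Theta(n)$.*

**Theorem 3.3.** *The band ordering has $\tau=O(\sqrt n)$.*

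**Theorem 3.4.** *Every ordering of the grid has $\tau\ge c\sqrt N/\log n$.*

Together with Theorem 3.1 and the bounds $2n-2\le N\le2n^2$, these results give the following.

**Corollary 3.5.** *Let $n$ be sufficiently large and $\epsilon\le n^{-4}$. Consider the number of passes needed to achieve $\min E-\Phi\le\epsilon U$ for all strongly coupled energies on the grid. It is $\Theta(n\log\frac1\epsilon)$ for every ordering with fewest chains, $O(\sqrt n\log\frac1\epsilon)$ for the band ordering, and $\Omega\big(\frac{\sqrt n}{\log n}\log\frac1\epsilon\big)$ for every ordering.*

### 3.3 Analysis of Orderings: Proofs

The *forward walk* leaves each node by a uniformly chosen outgoing arc, until it takes an end arc. The *backward walk* is defined symmetrically. The following facts are immediate from the product form of $\mu$.

- The trajectories containing a given sequence of consecutive arcs have mass $\prod1/n_s$, the product being over the nodes between these arcs. In particular, each arc has mass one and node $s$ has mass $n_s$.
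- Given that a trajectory visits $s$, its future is a forward walk and its past is a backward walk.

For a function $g$ on all arcs, let $g_s^-$ and $g_s^+$ be its means over the arcs entering and leaving $s$. Define

$$\delta_s=g_s^+-g_s^-,\qquad V(g)=\sum_s\Big[\sum_{\alpha\text{ entering }s}(g(\alpha)-g_s^-)^2+\sum_{\alpha\text{ leaving }s}(g(\alpha)-g_s^+)^2\Big].$$

We write $\alpha_0$ and $\alpha_*$ for the first and last arcs of a trajectory.

**Lemma 3.6.** *1) Let $\Lambda\subseteq\mathcal V$, and let $t_1,t_2,\dots$ be the successive visits of a trajectory to $\Lambda$. Then*

$$\int_{\gamma\text{ meets }\Lambda}\Big[(f(\alpha_0)-u_{t_1})^2+\sum_i(u_{t_i}-u_{t_{i+1}})^2\Big]d\mu\le D(f).$$

*2) If $g$ is any extension of $f$ to all arcs, then*

$$D(f)\le\int(g(\alpha_*)-g(\alpha_0))^2d\mu\le3V(g)+3\int\Big(\sum_{s\in\gamma}\delta_s\Big)^2d\mu.$$

**Proof.** Under the probability measure $\mu/N$, the values $u(\alpha)$ read backward along a trajectory form a martingale. By (2), the $\mu$-integral of its total squared increments is $D(f)$. Sample it at the arcs leaving nodes of $\Lambda$ and at $\alpha_0$. These are stopping times, so Part 1 follows from the orthogonality of martingale increments.

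The same martingale gives $D(f)=\int(f(\alpha_0)-(Pf)(\alpha_*))^2d\mu$. Since $(Pf)(\alpha_*)$ is the conditional mean of $f(\alpha_0)$ given $\alpha_*$, replacing it by $g(\alpha_*)$ cannot decrease the integral.

Finally, if $\gamma$ enters $s$ by $\alpha$ and leaves by $\alpha'$, then

$$g(\alpha')-g(\alpha)=[g(\alpha')-g_s^+]+\delta_s+[g_s^--g(\alpha)].$$

Sum this over $\gamma$. The first brackets are increments of a forward martingale, and the last brackets are increments of a backward martingale. The integrated squares of these two sums add up to $V(g)$. Now use $(a+b+e)^2\le3(a^2+b^2+e^2)$. $\square$

#### 3.3.1 Proof of Theorem 3.2

Let $\bar u$ be the mean of $u_s$ over the grid. The standard Poincaré inequality for the grid and (2) give

$$\sum_s(u_s-\bar u)^2\le Cn^2\sum_{(s,t)\in\mathcal E}(u_s-u_t)^2\le Cn^2D(f).$$

Also,

$$S(f)\le2D(f)+2\sum_s a_s(u_s-\bar u)^2.\tag{4}$$

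Therefore, $\tau=O(n^2)$.

In the checkerboard ordering, each trajectory has one edge. On each start or end arc, let $g$ be the column of its node. The first inequality in Part 2 of Lemma 3.6 gives $D(f)\le N$, while $S(f)\ge cn^2N$. This proves Part 1.

For a balanced ordering, the sum in (4) involves only boundary nodes. Let $t$ be an endpoint of a row or column, and let $s$ lie on that line. Then

$$(u_t-\bar u)^2\le2(u_s-\bar u)^2+2n\sum_{\text{edges }rr'\text{ of the line}}(u_r-u_{r'})^2.$$

Averaging over $s$ and summing over lines bounds (4) by $CnD(f)$. Hence, $\tau=O(n)$.

For the lower bound, define a height $h$ on faces so that, across each edge separating two faces, the face on the left is one higher than the face on the right. This is consistent because every interior node has two incoming and two outgoing edges. Give each edge the *level* $g=h(\text{left})-\frac12=h(\text{right})+\frac12$, using the one available face for a boundary edge.

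As we go around a node, the height changes by $+1$ across outgoing edges and by $-1$ across incoming edges. Two consecutive opposite changes belong to edges of equal level. Pair these edges, remove them, and repeat. Pair each remaining edge with a start or end arc, and give that arc the same level. Then $\delta_s=0$ for all $s$, and the levels at a node differ by at most three. By Lemma 3.6, the restriction $f$ of $g$ to the start arcs has $D(f)\le Cn^2$.

No face is bounded by a directed cycle, so every face has an edge across which the height increases. Crossing such edges from a central face to the boundary, we meet at least $cn$ distinct levels. Following the pairs backward shows that each of these occurs on a start arc. Distinct levels differ by at least one, so $S(f)\ge cn^3$. Thus, $\tau\ge cn$. $\square$

#### 3.3.2 Proof of Theorem 3.3

Let $l_y$ and $r_y$ be the leftmost and rightmost nodes of row $y$ with $0\le z\le d$. Then $\Lambda=\{l_1,\dots,l_n\}$ is the antidiagonal $z=0$. All vertical edges point down. Horizontal edges between $l_y$ and $r_y$ point left, and the others point right. Nodes with $0<z<d$ have $n_s\le2$.

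We first bound the variation of $u$ on $\Lambda$. Fix $1\le y<y+m\le n$. Consider paths from $l_y$ to $l_{y+m}$ with $m$ steps down and $m$ steps left, whose inner nodes satisfy $0<z<d$. Each is a directed path of the grid and has mass at least $2^{-(2m-1)}$.

A step down increases $z$ by one and a step left decreases it by one. These paths therefore correspond to closed walks of length $2m-2$ from vertex 1 in the path graph on $\{1,\dots,d-1\}$. By the eigenvector expansion for that graph, their total mass is at least

$$\frac1d\sum_{i=1}^{d-1}\sin^2\frac{\pi i}d\,\cos^{2m-2}\frac{\pi i}d\;\ge\;\frac1d\sin^2\frac\pi d\,\cos^{2d^2}\frac\pi d\;\ge\;cn^{-3/2}.$$

We used $d\ge3$ and $m\le d^2$. On each such path, $l_y$ and $l_{y+m}$ are successive visits to $\Lambda$. Let $\bar u$ now be the mean of $u$ on $\Lambda$. Part 1 of Lemma 3.6 gives

$$\sum_y(u_{l_y}-\bar u)^2=\frac1n\sum_{y<y'}(u_{l_y}-u_{l_{y'}})^2\le C\sqrt n\,D(f).\tag{5}$$

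It remains to compare $f$ with the values on $\Lambda$. A node with a start arc lies in the top row or has no incoming horizontal edge. Thus, it has $z<0$ or is one of the nodes $r_y$.

A forward walk from a node with $z<0$ cannot stop before $\Lambda$, and it increases $z$ by one at each step. It therefore reaches $\Lambda$. Each node has mass at most four, so Part 1 of Lemma 3.6 yields

$$\sum_{\alpha:\,z(s(\alpha))<0}(f(\alpha)-\bar u)^2\le2D(f)+8\sum_y(u_{l_y}-\bar u)^2.$$

For a start arc $\alpha$ at $r_y$, the difference $f(\alpha)-u_{l_y}$ is a sum of at most $d+1$ of the differences appearing in (2), all from row $y$. There are at most four such arcs per row. By the Cauchy-Schwarz inequality, the sum of $(f(\alpha)-u_{l_y})^2$ over all of them is at most $4(d+1)D(f)$.

Combining these bounds with (5) gives $S(f)\le C\sqrt n\,D(f)$. $\square$

#### 3.3.3 Proof of Theorem 3.4

The proof has two parts. On a planar graph, fast relaxation requires long walks. On the grid, long walks require many chains.

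**Lemma 3.7.** *Consider an ordered planar graph with degrees at most four and $N\ge5$. Let $\kappa\ge\log_2|\mathcal V|$ be an integer. Suppose that the forward and backward walks from every node each visit at most $\kappa^2$ nodes in expectation. Then $\tau\ge cN/\kappa$.*

**Lemma 3.8.** *For every ordering of the grid, the forward walk from any node visits at most $CN\log^2n$ nodes in expectation.*

Lemma 3.8 is proven in Appendix B. It also applies to the reversed ordering, which has the same $N$. We can therefore take $\kappa=\lceil C\sqrt N\log n\rceil$ in Lemma 3.7, and the theorem follows.

**Proof of Lemma 3.7.** At each node, repeatedly pair an incoming and an outgoing edge that are cyclically adjacent among the edges not yet paired. Pair each remaining edge with a start or end arc drawn next to it. We call the pairs *links*. Links at a node do not cross. They join the arcs into $N$ paths, called *wires*, each containing one start arc.

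Form a multigraph whose vertices are the arcs. Around each node, join cyclically consecutive arcs by *ring edges*, and draw the links inside the ring. This multigraph is planar.

Divide the links of each wire into consecutive groups of $\kappa$, leaving a remainder of fewer than $\kappa$. Independently in each group, *cut* one uniformly chosen link. The wires fall into *pieces* of fewer than $2\kappa$ arcs.

Let $p_s(t)$ be the probability that a trajectory visits $t$, given that it visits $s$. By assumption, $\sum_tp_s(t)\le2\kappa^2$. Let $Z_s$ be the sum of $p_s(t)$ over cut links, where $t$ is the node of the link. It is a sum of independent variables in $[0,1]$, one per group. A node has at most four links, so $\mathbb EZ_s\le8\kappa$. Chernoff's bound gives $\Pr(Z_s\ge48\kappa)\le2^{-48\kappa}$. By a union bound, we can fix the cuts so that $Z_s\le48\kappa$ for all $s$.

Contract each piece to a vertex. Give ring edges weight one and cut links weight $\kappa$. The resulting multigraph $H$ is planar. Each arc meets at most four ring edges and each piece meets at most two cut links, so weighted degrees are at most $10\kappa$.

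Let $g$ be constant on pieces, and write $\nabla g$ for its difference across an edge of $H$. Rings have at most eight edges, so $V(g)\le C\sum_{\text{ring edges}}(\nabla g)^2$. Only cut links contribute to $\delta_s$, and

$$n_s\delta_s^2\le\sum_{\text{cut links at }s}(\nabla g)^2.$$

Let $K(\gamma)$ count the nodes of $\gamma$ that have a cut link. Its conditional mean given $s\in\gamma$ is at most $Z_s$. By the Cauchy-Schwarz inequality,

$$\int\Big(\sum_{s\in\gamma}\delta_s\Big)^2d\mu\le\int K(\gamma)\sum_{s\in\gamma}\delta_s^2\,d\mu\le\sum_sZ_sn_s\delta_s^2\le48\kappa\sum_{\text{cut links}}(\nabla g)^2.$$

By Lemma 3.6, $D(f)$ is at most $C$ times the weighted sum of $(\nabla g)^2$ over $H$. Mark the $N$ pieces containing start arcs, and choose $g$ by Lemma 2.1. Then $D(f)\le C\kappa S(f)/N$, and (3) completes the proof. $\square$

## 4 SUMMARY OF THE BAND ORDERING

An implementation of TRW-S that accepts an arbitrary ordering needs no other change. Set $d=\lceil\sqrt n\,\rceil$ and process the rows from top to bottom. In row $y$, put $l=n+1-y$ and $r=\min\{n,l+d\}$, and take the columns in the order

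$$1,\dots,l-1,\qquad r,r-1,\dots,l,\qquad r+1,\dots,n.$$

The coefficients are $1/n_s$, as usual. Among interior nodes, only those in columns $l$ and $r$ are affected: their coefficient changes from $1/2$ to $1/3$. The number of chains becomes $4n-d-5$.

A pass still updates one message per edge. The guarantees of [4] hold for any ordering, so the bound remains nondecreasing on arbitrary energies and one stored message per edge still suffices.

## 5 DISCUSSION AND CONCLUSIONS

We have shown that the smallest relaxation time of TRW-S on the $n\times n$ grid lies between $c\sqrt n/\log n$ and $C\sqrt n$. Maximizing the average chain length loses a factor of at least $c\sqrt n$. We have not closed the logarithmic gap. It comes entirely from Lemma 3.8 and would disappear if the bound there could be improved to $O(N)$.

The results concern the weights recommended in [4] and one fixed ordering, alternated with its reverse. The upper bounds also require strong coupling. We do not claim that the band ordering is faster when the minimizer has many discontinuities. We have not optimized constants or run experiments.

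The lower bound uses planarity in both of its parts. It would be interesting to know whether three-dimensional grids have orderings whose relaxation time is independent of their size.

## APPENDIX A

### PROOF OF THEOREM 3.1

We first analyze the linear update $M_{st}:=u_s-M_{ts}$, which treats each label separately. We then show that it coincides with (1).

In the first pass, $n_su_s=\theta_s+\sum_{r\to s}u_r$. For a later pass, direct the edges by its order, and let $u'_s$ be the value from the preceding pass. For an edge $r\to s$, that pass left $M_{sr}+M_{rs}=u'_s$. The new update at $r$ therefore increases $M_{rs}$ by $u_r-u'_s$. Messages to $s$ from later neighbors have not changed since $u'_s$ was computed. Hence,

$$n_su_s=(n_s-d_s^-)u'_s+\sum_{r\to s}u_r.$$

This is the averaging process of Section 3.1. Let $F^{(m)}_j\in\mathbb R^N$ list the values $u_s(j)$ on the arcs where pass $m$ ends. Then $F^{(m+1)}_j$ equals $P^\top F^{(m)}_j$ for odd $m$ and $PF^{(m)}_j$ for even $m$.

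Put $U_j=\sum_s|\theta_s(j)|$ and $\bar u_j=\frac1N\sum_s\theta_s(j)$. The first pass distributes each $\theta_s(j)$ according to the forward walk from $s$. Thus, $F^{(1)}_j$ has mean $\bar u_j$ and $\ell_1$-norm at most $U_j$, and $|u_s^{(1)}(j)|\le U_j$. It follows that

$$\|F^{(m)}_j-\bar u_j\mathbf 1\|\le\sigma^{m-1}U_j.\tag{6}$$

For $m\ge2$, the value $u_s^{(m)}(j)$ is a convex combination of entries of $F^{(m-1)}_j$. It is therefore within $\sigma^{m-2}U_j$ of $\bar u_j$.

Each message is an alternating sum of vectors $u$, one from each pass so far. Consequently,

$$|M_{st}(j)|\le|\bar u_j|+2U_j+\frac{U_j}{1-\sigma}\le5\tau U_j.$$

Two entries of $u_s-M_{ts}$ thus differ by at most $5\tau U$ whenever this vector is computed. Under strong coupling, the minimum in (1) is attained at $j=k$. By induction, TRW-S coincides with the linear process.

Constant labelings show that $\min E\le N\min_j\bar u_j$. By (6),

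$$\Phi^{(m)}=\sum_\alpha\min_jF^{(m)}_j(\alpha)\ge N\min_j\bar u_j-\sum_j\|F_j^{(m)}-\bar u_j\mathbf 1\|_1\ge N\min_j\bar u_j-\sqrt N\,U\sigma^{m-1}.$$

This proves Part 1 and shows that $\min E=N\min_j\bar u_j$.

Part 2 is trivial if $\sigma=0$. Otherwise, choose unit vectors $f,f'$ with zero sum such that $Pf=\sigma f'$ and $P^\top f'=\sigma f$. Let $\theta_s(0)=0$, let $\theta_s(1)$ be the sum of $f$ over the start arcs at $s$, and take Potts weights $5\tau U$. Then $0<U\le\sqrt N$ and $\min E=0$. Moreover, $F_0^{(m)}=0$, and $F_1^{(m)}$ equals $\sigma^mf'$ or $\sigma^mf$. Therefore,

$$-\Phi^{(m)}=\tfrac12\|F_1^{(m)}\|_1\ge\frac{\sigma^m}2\ge\frac{U\sigma^m}{2\sqrt N}.\qquad\square$$

## APPENDIX B

### PROOF OF LEMMA 3.8

Randomness is needed here, since the snake order has $N=O(n)$ and a directed path through all $n^2$ nodes. We show that every directed path consists of $O(N)$ staircases. It can be much longer than $N\log n$ only if these have very unequal numbers of horizontal and vertical steps. For the forward walk, this imbalance is small in expectation.

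### B.1 Segments

A *segment* is a maximal directed path within a row or column. Two distinct segments share at most one node. If they are parallel, a shared node is an endpoint of both. An interior node is *straight* if it has an incoming and an outgoing edge in its row, and also in its column.

**Lemma B.1.** *At most $5N$ nodes are not straight, and there are at most $10N$ segments.*

**Proof.** There are $4n-4\le2N$ boundary nodes and at most $N$ interior nodes with $d_s^-\ne d_s^+$. The remaining nonstraight nodes are *saddles*, around which incoming and outgoing edges alternate.

Call a corner of a face *mixed* if one of its two edges enters the node and the other leaves it. A face has at most two mixed corners, since those at its first and last nodes are not mixed. An interior node has four mixed corners if it is a saddle, none if it is a source or sink, and two otherwise. If there are $q$ saddles and $q'$ interior sources and sinks, then

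$$2(n-2)^2+2q-2q'\le2(n-1)^2.$$

Hence, $q\le q'+2n-3\le2N$, which proves the first claim. Each segment has two nonstraight endpoints, and a node is an endpoint of at most four segments. This proves the second claim. $\square$

### B.2 Crossing Numbers

Fix a directed path $v_0,\dots,v_\ell$. A *window* is a subpath $I=(v_p,\dots,v_q)$. A grid node is *before* $I$ if it precedes $v_p$ in the ordering, *after* $I$ if it follows $v_q$, and *during* $I$ otherwise.

A segment *spans* $I$ if it contains some $v_i$ with $i<p$ and some $v_i$ with $i>q$. Its endpoints are then not during $I$. Hence, two distinct parallel segments spanning $I$ share no node during $I$.

For each segment that meets the path, place one *event* at the first common node and one at the last. There are at most $20N$ events. A segment that contains a node of $I$ either spans $I$ or has an event in $I$.

When an oriented curve crosses an edge, the sign of the crossing is the sign of $\det(\text{curve direction},\text{edge direction})$. Let $c_R$ be the sum of the signs of its crossings with segment $R$.

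**Lemma B.2.** *Let $\beta$ be an oriented polygonal curve that avoids nodes, has its ends off the edges, and crosses edges transversally. Suppose that each edge it crosses has an endpoint in $I$. If distinct segments $R,R'$ span $I$, then $|c_R-c_{R'}|\le2$. If they share no node during $I$, then $|c_R-c_{R'}|\le1$.*

**Proof.** Trim each segment so that it runs from its last node before $I$ to its first node after $I$. This removes no crossed edge.

Both original segments meet $v_0,\dots,v_{p-1}$. Their trimmed beginnings can therefore be joined by a simple, possibly trivial, path $Q^-$ of nodes before $I$. Likewise, their trimmed ends can be joined by a simple path $Q^+$ of nodes after $I$. The curve $\beta$ crosses neither path.

If $R,R'$ share no node during $I$, then $R$, $Q^+$, the reverse of $R'$, and $Q^-$ form a simple cycle. Its signed crossing number with $\beta$ is $c_R-c_{R'}$. By the Jordan curve theorem, this is $-1$, $0$, or $1$. Otherwise, the shared node splits this closed walk into two simple cycles, and the bound is two. $\square$

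### B.3 Staircases

At a straight node, let $\chi=\det(\text{row direction},\text{column direction})\in\{\pm1\}$. A step of the path is *regular* if both of its nodes are straight and have the same $\chi$. Other steps are *exceptional*.

**Lemma B.3.** *There are at most $50N$ exceptional steps.*

**Proof.** At most $10N$ steps have a nonstraight node. Consider any other exceptional step. The two segments that pass through its nodes perpendicular to it are disjoint and have opposite directions.

Extend the step by $1/2$ at both ends and shift it sideways by $1/2$. The resulting curve crosses these segments with opposite signs. By Lemma B.2, they cannot both span the step. Thus, one of its nodes carries an event. There are at most $40N$ such steps. $\square$

Partition the steps into *blocks*: single exceptional steps, and maximal runs of regular steps, which we call *staircases*. There are at most $100N+1$ blocks. A regular step preserves the direction of its own line and preserves $\chi$, so it preserves both directions. Hence, a staircase is monotone in both coordinates.

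From now on, windows consist of whole blocks. Let $c_R(I)$ be the signed crossing number of $R$ with the window $I$ shifted by $(\frac12,\frac12)$. A shifted step crosses at most one edge, and this edge contains a node of the original step. Thus, Lemma B.2 applies. The numbers $c_R(I)$ are additive over blocks, and a block crosses any segment at most once. Define

$$X(I)=\sum_{R\text{ vertical}}c_R(I),\qquad Y(I)=-\sum_{R\text{ horizontal}}c_R(I).$$

A staircase with $a$ horizontal and $b$ vertical steps has $X=\chi a$ and $Y=\chi b$.

For a block $B$, let $e(B)$ be the number of events at its nodes, and put

$$\omega(B)=1+e(B)+|X(B)-Y(B)|.$$

Extend $e$ and $\omega$ additively to windows. Block $B$ has at most $2|X(B)|+\omega(B)$ steps. Writing $W=\sum_B\omega(B)$, we obtain

$$\ell\le2\sum_B|X(B)|+W,\qquad W\le CN+\sum_{\text{staircases}}|a-b|.\tag{7}$$

### B.4 A Deterministic Bound

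A window $J$ is a *twist* if some segment $R$ spanning $J$ has $|c_R(J)|\ge3$. Divide the path into *epochs* greedily, ending an epoch at the first block with which it contains a twist. Only the last epoch can have no twist.

**Lemma B.4.**

1. *If $J$ lies within an epoch, then $|c_R(J)|\le6$ for all $R$.*
2. *An epoch $I$ containing a twist has $|X(I)|\le42\,\omega(I)$.*
3. *If a window $I$ within an epoch is split into consecutive windows $I_1,I_2$, then $|X(I_1)|+|X(I_2)|\le|X(I)|+12\,\omega(I)$.*

**Proof.** *Part 1.* We may assume that at least five blocks of $J$ cross $R$. Let $J'$ consist of the blocks strictly between the second and the second-to-last of them. The first and last of these blocks contain nodes of $R$, so $R$ spans $J'$. Since $J'$ omits the last block of the epoch, it is not a twist. Hence, $|c_R(J)|\le2+4$.

*Part 2.* Let $J\subseteq I$ be a twist. By Lemma B.2, all segments spanning $J$ have nonzero $c_R(J)$ of the same sign. At most $e(J)$ other segments are crossed by $J$, and $\sum_Rc_R(J)=X(J)-Y(J)$. By Part 1, the number of segments spanning $J$ is at most

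$$|X(J)-Y(J)|+6e(J)\le6\,\omega(I).$$

A segment crossed by $I$ either spans $I$, and hence $J$, or has an event in $I$. Thus, $I$ crosses at most $7\omega(I)$ segments. Apply Part 1 again.

*Part 3.* Suppose that the inequality fails. Then $X(I_1)$ and $X(I_2)$ have opposite signs, and both exceed $6\omega(I)$ in absolute value. Assume $X(I_1)>0$; the other case is symmetric. By the definition of $\omega$,

$$X(I_1),\;Y(I_1),\;-X(I_2),\;-Y(I_2)\;>\;6(e(I)+1).\tag{8}$$

Let $v$ be the common node of $I_1$ and $I_2$. Call a segment *good* if it spans $I$ and does not contain $v$. At most one vertical segment spanning $I$ contains $v$. Hence, at most $e(I)+1$ of the vertical segments crossed by $I$ are not good. The same holds for horizontal segments.

By (8) and Part 1, there are good vertical segments $R_1,R_2$ with $c_{R_1}(I_1)\ge1$ and $c_{R_2}(I_2)\le-1$. One of them satisfies both inequalities. Otherwise, $c_{R_1}(I)\ge1$ and $c_{R_2}(I)\le-1$, contradicting Lemma B.2 for parallel segments. We thus have a good vertical segment $R$ and, by the same argument, a good horizontal segment $R'$ such that

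$$c_R(I_1)\ge1,\quad c_{R'}(I_1)\le-1,\qquad c_R(I_2)\le-1,\quad c_{R'}(I_2)\ge1.$$

By Lemma B.2, $R$ and $R'$ share a node during $I_1$ and a node during $I_2$. They share at most one node, so this node is $v$. But good segments do not contain $v$, a contradiction. $\square$

Split each epoch recursively into halves by number of blocks. There are $O(\log n)$ levels, and the windows at one level have total weight at most $W$. Apply Part 3 at every split and Part 2 to every epoch with a twist. An epoch without a twist has $|X|\le60N$, by Part 1 and Lemma B.1. Hence, $\sum_B|X(B)|\le CW\log n+60N$. With (7), every directed path satisfies

$$\ell\le C\log n\,\Big(N+\sum_{\text{staircases}}|a-b|\Big).\tag{9}$$

### B.5 The Forward Walk

Now let the path be the forward walk from a given node. At a straight node, the walk cannot stop, and it moves horizontally or vertically with equal probability. Score such a step $+1$ if it is horizontal and $-1$ if it is vertical. Score all other steps zero. The cumulative score is a martingale.

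For $1\le i\le50N+1$, let $T_i$ be the time just after the $i$th exceptional step, or the end of the walk if there is no such step. Put $T_0=0$. These are bounded stopping times, and the last is the end of the walk by Lemma B.3. Let $\xi_i$ be the score between $T_{i-1}$ and $T_i$. Orthogonality of increments gives $\sum_i\mathbb E\xi_i^2\le\mathbb E\ell$.

Each of these intervals consists of at most one staircase followed by at most one exceptional step. That staircase has $|a-b|\le|\xi_i|+1$. By the Cauchy-Schwarz inequality,

$$\mathbb E\sum_{\text{staircases}}|a-b|\le C\big(N+\sqrt{N\,\mathbb E\ell}\,\big).$$

Taking expectations in (9) gives $\mathbb E\ell\le C\log n\,(N+\sqrt{N\,\mathbb E\ell}\,)$. Since $\mathbb E\ell$ is finite, it follows that $\mathbb E\ell\le CN\log^2n$. $\square$
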